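# THE MINIMAX $L_2$ RISK OF DENSITY ESTIMATION ON AN ARBITRARY RIEMANNIAN MANIFOLD

Claude

*Autonomous unpublished manuscript*

A density on a connected Riemannian manifold is to be estimated in $L_2$ from $N$ independent observations. It lies in a Sobolev ball of order $s>0$ of the Neumann Laplacian. We determine the minimax risk for every $N$, up to constants depending only on $s$, by counting eigenvalues of level sets. For subprobability densities no geometric hypothesis is needed. For probability densities the same formula holds, up to a term $1/(N\operatorname{vol}\mathbf M)$, on every stochastically complete manifold $\mathbf M$, and so on every bounded Euclidean domain. We deduce a necessary and sufficient condition for uniform consistency, and the exact rate on domains with a power cusp.

*Key words and phrases.* Density estimation, minimax risk, Laplace–Beltrami operator, eigenvalue counting function, irregular domains.

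## 1. Introduction.

Hendriks (1990, Theorem 2.1) estimated a density with $s$ square integrable derivatives on a closed or homogeneous $m$-dimensional manifold by truncating its eigenfunction expansion at an eigenvalue $T$. He bounded the mean integrated squared error by

$$A\,\frac{T^{m/2}}{N}+B\,T^{-s},\tag{1.1}$$

which gives the rate $N^{-2s/(2s+m)}$. His proof needs a uniform bound on the spectral function, and he left aside domains with a boundary.

Later work on compact manifolds includes kernel estimators [Pelletier (2005)], sharp adaptive estimators [Efromovich (2000)], needlets [Baldi, Kerkyacharian, Marinucci and Picard (2009)] and spectral block shrinkage [Klopp and Noskov (2026)]. Berry and Sauer (2017) treat smooth boundaries, and Bertin and Klutchnikoff (2026) study pointwise estimation on irregular domains. The closest extension of (1.1) is that of Cleanthous, Georgiadis, Kerkyacharian, Petrushev and Picard (2020). They work on doubling, noncollapsed spaces with Gaussian heat kernel bounds, and their upper bounds involve the doubling dimension.

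For uniformly bounded densities on a finite measure space, minimax rates can be read off from metric entropy [Yang and Barron (1999), Shrotriya and Neykov (2022)]. Without such a bound, metric properties do not control the $L_2$ risk [Birgé (2014)]. On a general manifold a Sobolev ball may contain unbounded densities, however large $s$ is.

In this paper we remove the geometric hypotheses from (1.1) and make it two-sided. The factor $AT^{m/2}$ is replaced by the number of eigenvalues up to $T$ of the level sets $\{f>u\}$, integrated over $u$. The resulting expression is the minimax risk, up to constants independent of the manifold, its dimension, the radius of the ball and $N$. The upper bound holds on every manifold. So does the lower bound if observations may be lost; otherwise we assume stochastic completeness and give up a term $1/(N\operatorname{vol}\mathbf M)$. As far as we know, no characterization in this generality has been given before.

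The formula shows exactly when Hendriks' rate is valid. It also shows that the order of growth of the eigenvalues of $\mathbf M$ does not decide this question. We consider only $L_2$ loss. Our estimators come from a minimax argument and depend on the manifold and on the ball.

Section 2 states the results, Section 3 develops the geometry and Section 4 contains the statistical proofs. Section 5 shows that on manifolds of finite volume, kernel estimators suffice once the risk is small. The Appendix supplies the minimax lemma.

## 2. Main results.

Let $\mathbf M$ be a connected smooth Riemannian manifold of dimension $m\ge1$. It need not be complete or have finite volume. A manifold with boundary is represented by its interior. Integrals over $\mathbf M$ refer to the volume element, functions are real valued, and $\|\cdot\|$ is the $L_2$ norm.

### 2.1. *Preliminaries.*

Let $W=\{\psi\in L_2:\nabla\psi\in L_2\}$, and let $\Delta\ge0$ be the self-adjoint operator of the form $\|\nabla\psi\|^2$ on $W$. This is the usual Laplace–Beltrami operator when $\mathbf M$ is complete, and the Neumann Laplacian when $\mathbf M$ is a domain. Put $|f|_s=\|\Delta^{s/2}f\|$.

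The semigroup $P_t=e^{-t\Delta}$ has a symmetric kernel $p_t\ge0$ with $\int p_t(x,y)\,dy\le1$ [see Davies (1989)]. We call $\mathbf M$ *stochastically complete* if equality holds. This is so whenever the volume is finite, since then $\Delta1=0$. It is also so for complete manifolds with Ricci curvature bounded below [Yau (1978)].

For a measurable set $A$, call a linear subspace of $W$ *admissible for* $(A,T)$ if its elements vanish almost everywhere outside $A$ and satisfy $\|\nabla\psi\|^2\le T\|\psi\|^2$. The *counting function* $\mathcal N(A,T)$ is the supremum of the dimensions of these subspaces. It counts the eigenvalues of $A$ up to $T$, with a Dirichlet condition on the part of the boundary inside $\mathbf M$. It is nondecreasing in $A$ and in $T$.

### 2.2. *Density estimation.*

For $s,a>0$, let

$$\mathcal G=\Big\{f\in L_2:\ f\ge0,\ \int f\le1,\ |f|_s\le a\Big\},\qquad \mathcal F=\Big\{f\in\mathcal G:\int f=1\Big\}.$$

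We observe independent $Y_1,\dots,Y_N$ with density $f$. With probability $1-\int f$ an observation is lost, and it is then recorded as an extra point $\partial$. Write

$$R_N(\mathcal G)=\inf_{\hat f}\sup_{f\in\mathcal G}\mathbf E_f\|\hat f-f\|^2,$$

and likewise for $\mathcal F$. Define, with values in $[0,\infty]$,

$$D(T)=\sup_{f\in\mathcal G}\int_{a^2T^{-s}}^\infty\mathcal N(\{f>u\},T)\,du,\qquad Q_N=\inf_{T>0}\Big\{\frac{D(T)}N+a^2T^{-s}\Big\}.$$

We also use $Q_\nu$ for real $\nu>0$.

**THEOREM 2.1 (Minimax risk).** *There are constants $c,C>0$, depending only on $s$, such that for every $\mathbf M$, every $a>0$ and every $N\ge1$,*

$$c\,Q_N\le R_N(\mathcal G)\le C\,Q_N.\tag{2.1}$$

*If $\mathbf M$ is stochastically complete, then also, with $1/\infty=0$,*

$$c\,Q_N-\frac1{N\operatorname{vol}\mathbf M}\le R_N(\mathcal F)\le C\,Q_N.\tag{2.2}$$

On a closed or homogeneous manifold $D(T)=O(T^{m/2})$ as $T\to\infty$, by Section 3.2. The upper bound then has the form (1.1).

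**THEOREM 2.2 (Consistency and the classical rate).** *Let $\mathbf M$ be stochastically complete, and fix $s$ and $a$.*

1. *One has $\liminf N^{2s/(2s+m)}R_N(\mathcal F)>0$. Moreover, $R_N(\mathcal F)=O(N^{-2s/(2s+m)})$ if and only if $D(T)=O(T^{m/2})$ as $T\to\infty$.*
2. *One has $R_N(\mathcal F)\to0$ if and only if*
$$\sup_{0<\operatorname{vol}A\le v}\frac{\mathcal N(A,T)}{\operatorname{vol}A}<\infty\quad\text{for all }T,v\in(0,\infty).\tag{2.3}$$
*For finite volume, this means that $\Delta$ has discrete spectrum.*
3. *Let $\mathbf M$ be complete with Ricci curvature bounded below. If $\inf_x\operatorname{vol}B(x,1)>0$, then $R_N(\mathcal F)\asymp N^{-2s/(2s+m)}$. Otherwise $R_N(\mathcal F)$ does not tend to zero.*

**THEOREM 2.3 (Cusps).** *Let $m\ge2$, $\gamma\ge1$, $d=1+(m-1)\gamma$ and*

$$\mathbf M=\{(x,y)\in\mathbb R\times\mathbb R^{m-1}:0<x<1,\ \max_i|y_i|<x^\gamma\}.$$

*Then $\mathcal N(\mathbf M,T)\asymp T^{m/2}$ as $T\to\infty$ for every $\gamma$, whereas, for fixed $s,a$ and $N\to\infty$,*

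$$R_N(\mathcal F)\asymp\begin{cases}N^{-2s/(2s+m)},&d\le2s+2m,\\ N^{-4s/(2s+d)},&d>2s+2m.\end{cases}$$

For example, consider densities with $\int|\nabla f|^2\le a^2$ on a planar cusp. The rate is $N^{-1/2}$ for $\gamma\le5$ and $N^{-4/(\gamma+3)}$ for $\gamma>5$.

## 3. The counting function.

Except in Sections 3.2 and 3.3, the letters $c,C$ denote positive constants depending only on $s$. For a vector $\Psi=(\psi_1,\dots,\psi_n)$ of functions, squared norms and quadratic forms are summed over the components. We set $0/0=0$ and $z/0=\infty$ for $z>0$.

### 3.1. *The general facts.*

By definition, $\nu Q_\nu$ is nondecreasing. For $f\in\mathcal G$ and $u_0,T>0$,

$$Q_\nu\ge\min\Big\{u_0,\ a^2T^{-s},\ \frac1\nu\int_{u_0}^\infty\mathcal N(\{f>u\},T)\,du\Big\}.\tag{3.1}$$

Indeed, if $a^2T'^{-s}$ is smaller than the first two entries, then $D(T')$ is at least the integral. Conversely, if $0<\rho<Q_N/2$ and $T=(a^2/\rho)^{1/s}$, then $D(T)>N\rho$. Hence some $f\in\mathcal G$ satisfies

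$$\int_\rho^\infty\mathcal N(\{f>u\},T)\,du>N\rho.\tag{3.2}$$

To measure the smoothness of functions outside $W$, we use

$$\mathcal E_t(\psi)=\langle\psi,\psi-P_t\psi\rangle=\frac12\iint p_t(x,y)(\psi(x)-\psi(y))^2\,dx\,dy+\int(1-P_t1)\psi^2.\tag{3.3}$$

The spectral theorem gives

$$\|\psi-P_t\psi\|^2\le\mathcal E_t(\psi)\le\min\{\|\psi\|^2,t\|\nabla\psi\|^2\},\qquad |P_t\psi|_s\le\min\{|\psi|_s,Ct^{-s/2}\|\psi\|\}.\tag{3.4}$$

Fix $\delta=10^{-4}$ for the rest of the paper. Since $1-e^{-z}\le\delta^2+(z/\delta^2)^s$ for $z\ge0$,

$$\|\Psi\|^2=V>0,\quad|\Psi|_s\le a,\quad t=\delta^2(\delta^2V/a^2)^{1/s}\quad\Longrightarrow\quad\mathcal E_t(\Psi)\le2\delta^2V.\tag{3.5}$$

Put $L=(1+t\Delta)^{-1}P_t=\int_0^\infty e^{-r}P_{t(1+r)}\,dr$. This operator also has a nonnegative symmetric kernel, and $L1\le1$.

**LEMMA 3.1.** *Let $0\le b\in L_2$ and $u,t>0$. If every $\psi$ in a subspace $\mathcal V$ of $L_2$ satisfies*

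$$\mathcal E_t(\psi)+u\int\frac{\psi^2}b\le\frac12\|\psi\|^2,$$

*then $\dim\mathcal V\le\mathcal N(\{Lb>u/32\},2000/t)$.*

PROOF. Put $w=Lb$ and $\tau=u/32$. Then $w\ge0$ and $w+t\Delta w=P_tb\ge0$. We first derive the classical logarithmic estimate for supersolutions [cf. Moser (1961)]. For bounded $\phi\in W$, test this inequality against $\phi^2/(w+\tau)\in W$. With $J=\int\phi^2|\nabla w|^2/(w+\tau)^2$, the result is $J\le2J^{1/2}\|\nabla\phi\|+\|\phi\|^2/t$. Thus

$$\int\frac{\phi^2|\nabla w|^2}{(w+\tau)^2}\le4\|\nabla\phi\|^2+\frac2t\|\phi\|^2.\tag{3.6}$$

Truncation and monotone convergence extend this to all $\phi\in W$.

Take $\psi\in\mathcal V$ with $\|\psi\|=1$, and put $\phi=L\psi$. Since $e^{-z}/(1+z)\ge e^{-2z}$,

$$1\ge\|\phi\|\ge\langle\psi,L\psi\rangle\ge\|P_t\psi\|^2\ge\langle\psi,P_t\psi\rangle^2\ge\tfrac14.$$

Since $z/(1+z)^2\le1/4$, we have $t\|\nabla\phi\|^2\le1/4$. The Cauchy–Schwarz inequality gives $\phi^2\le w\,L(\psi^2/b)$. Therefore $\int\phi^2/w\le1/(2u)$, and $\int_{\{w\le2\tau\}}\phi^2\le1/32$.

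Let $\eta=\min\{1,(w/\tau-1)^+\}$. Then $\|\eta\phi\|^2\ge1/16-1/32=1/32$. Also $|\nabla\eta|\le3|\nabla w|/(w+\tau)$. By the product rule and (3.6), $\eta\phi\in W$ and

$$t\|\nabla(\eta\phi)\|^2\le\tfrac12+18\cdot3\le2000\|\eta\phi\|^2.$$

So $\psi\mapsto\eta L\psi$ maps $\mathcal V$ injectively onto a subspace admissible for $(\{w>\tau\},2000/t)$. □

**LEMMA 3.2.** *Let $K\ge1$ and $t,\beta,\nu>0$. Let $0\le b\in L_2$ satisfy $\int b\le K$ and $|P_tb|_s\le Ka$. Suppose that $\Psi\in(L_2)^n$ vanishes on $\{b<\beta\}$ and that*

$$\nu\int\frac{(\xi\cdot\Psi)^2}b\le K|\xi|^2\quad\text{for all }\xi\in\mathbb R^n.$$

*Then*

$$Q_\nu\ge cK^{-2}\min\big\{\beta,\ a^2t^s,\ \tfrac14\|\Psi\|^2-\mathcal E_t(\Psi)\big\}.$$

PROOF. Let $q_1,\dots,q_n$ be the eigenvalues of the quadratic form $\xi\mapsto\frac14\|\xi\cdot\Psi\|^2-\mathcal E_t(\xi\cdot\Psi)$. Fix $u>0$. If $\xi\ne0$ lies in the span of the eigenvectors with $q_i>Ku/\nu$, then $\psi=\xi\cdot\Psi$ is nonzero and

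$$\mathcal E_t(\psi)+u\int\psi^2/b\le\tfrac14\|\psi\|^2.$$

The support condition gives $(\beta/4)\int\psi^2/b\le\frac14\|\psi\|^2$. Hence Lemma 3.1 applies with $u+\beta/4$ in place of $u$. The function $f=Lb/K$ belongs to $\mathcal G$, and

$$\begin{aligned}\tfrac14\|\Psi\|^2-\mathcal E_t(\Psi)=\sum_iq_i&\le\frac K\nu\int_0^\infty\#\{i:q_i>Ku/\nu\}\,du\\&\le\frac{32K^2}\nu\int_{\beta/(128K)}^\infty\mathcal N(\{f>u\},2000/t)\,du.\end{aligned}$$

Now use (3.1). □

CONSEQUENCE. Let $0<v=\operatorname{vol}A<\infty$, and let $n\le\mathcal N(A,T)$ be a positive integer. Then

$$Q_N\ge c\min\{\beta,\ a^2T^{-s},\ \beta n/N\},\qquad\text{where }\beta=\min\{v^{-1},aT^{-s/2}v^{-1/2}\}.\tag{3.7}$$

To see this, take $b=\beta1_A$ and $t=1/(8T)$. Let $\Psi$ be $(\beta/N)^{1/2}$ times an orthonormal basis of an $n$-dimensional admissible subspace. By (3.4), the lemma applies with $K=C$, and $\frac14\|\Psi\|^2-\mathcal E_t(\Psi)\ge\beta n/(8N)$.

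### 3.2. *Specialization to a fixed manifold.*

We prove the assertions of Theorem 2.2 with $Q_N$ in place of $R_N(\mathcal F)$. Here and in Section 3.3, constants may depend on $\mathbf M$, $s$ and $a$.

*Assertion 1.* Choose $f\in\mathcal G\cap C_0^\infty$ equal to a constant $2u_0>0$ on a coordinate ball $B$. Disjoint bumps of width comparable to $T^{-1/2}$ show that $\mathcal N(B,T)\ge cT^{m/2}$ for large $T$. By (3.1),

$$Q_N\ge cN^{-2s/(2s+m)}.\tag{3.8}$$

If $D(T)=O(T^{m/2})$, the reverse bound follows from the definition of $Q_N$. Conversely, suppose that the reverse bound holds. For large $T$, choose $N\asymp T^{s+m/2}$ so that $Q_N<a^2T^{-s}$. Then (3.1), with $u_0=a^2T^{-s}$, gives $D(T)\le NQ_N=O(T^{m/2})$.

*Assertion 2.* The sets in the definition of $D(T)$ have volume at most $T^s/a^2$, and $\int_0^\infty\operatorname{vol}\{f>u\}\,du\le1$. Thus (2.3) makes every $D(T)$ finite, so that $Q_N\to0$.

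If (2.3) fails for some $T,v$, there are sets $A_i$ of volume $v_i\le v$ and integers $1\le n_i\le\mathcal N(A_i,T)$ with $n_i/v_i\to\infty$. In (3.7) we have $\beta_i\ge c'v_i^{-1/2}$, with $c'>0$ independent of $i$. So $\beta_i$ is bounded below and $\beta_in_i\to\infty$. It follows that $\inf_NQ_N>0$.

Suppose the volume is finite. Then (2.3), with $A=\mathbf M$, implies that the spectrum is discrete. Conversely, if the spectrum is discrete, $\mathcal N(\mathbf M,T)$ is finite and $\{\psi:\|\psi\|=1,\ \|\nabla\psi\|^2\le T\}$ is compact in $L_2$. The squares of its elements are then uniformly integrable. Hence $\mathcal N(A,T)=0$ for all $A$ of small enough volume, and (2.3) follows.

*Assertion 3.* Let $\psi_1,\dots,\psi_n$ be orthonormal in a subspace admissible for $(A,T)$, and let $t=1/T$. The inequalities of Jensen and Bessel give

$$n/e\le\sum_l\|P_{t/2}\psi_l\|^2\le\int_Ap_t(x,x)\,dx.$$

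Thus $D(T)\le e\sup_xp_{1/T}(x,x)$ on every manifold. On a complete manifold with Ricci curvature bounded below, $p_t(x,x)\le C/\operatorname{vol}B(x,\sqrt t)$ for $t\le1$ [Li and Yau (1986)]. The Bishop–Gromov inequality gives $\operatorname{vol}B(x,r)\ge cr^m\operatorname{vol}B(x,1)$ for $r\le1$. So $D(T)=O(T^{m/2})$ if the volumes of unit balls are bounded below.

The same volume inequality, applied to $\psi=(1-\operatorname{dist}(x,\cdot))^+$, shows that $\mathcal N(B(x,1),C)\ge1$ for every $x$. So (2.3) fails if these volumes are not bounded below.

### 3.3. *The example of a cusp.*

Let $\mathbf M$ be as in Theorem 2.3 and put $d_*=\max\{d,2s+2m\}$. For $h=1/n$, we partition $\mathbf M$, up to a null set, into cells $U$ such that

$$\int_U(\psi-\psi_U)^2\le C_0h^2\int_U|\nabla\psi|^2,\qquad\frac1{\operatorname{vol}U}\le w:=C\{h^{-m}+h^{-1}(x+h)^{1-d}\}\ \text{ on }U.\tag{3.9}$$

Here $\psi_U$ is the mean of $\psi$ on $U$.

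The first cell is the tip $\{x<h\}$, whose volume is a constant times $h^d$. It is the image of $\mathbf M$ under $(x,y)\mapsto(hx,h^\gamma y)$. As a bounded domain with continuous boundary, $\mathbf M$ satisfies a Poincaré inequality, by Rellich's theorem. Scaling gives (3.9) for the tip, since $h^\gamma\le h$.

For $1\le i<n$, the map $(x,y)\mapsto(x,(ih/x)^\gamma y)$ sends the slab $\{ih<x<(i+1)h\}$ onto a box. Its differential and the inverse differential are uniformly bounded. Cut the box into congruent boxes with $x$-side $h$ and other sides comparable to $\min\{h,(ih)^\gamma\}$. Their preimages satisfy (3.9).

Given $T\ge1$, choose $h\asymp T^{-1/2}$ with $C_0h^2T\le1/4$. Call a cell *heavy* if $A$ occupies more than half of it. Suppose that $\psi$ lies in a subspace admissible for $(A,T)$ and has mean zero on all heavy cells. Then $\psi_U^2\operatorname{vol}U\le\frac12\int_U\psi^2$ on every cell. Summing (3.9) gives $\frac12\|\psi\|^2\le\frac14\|\psi\|^2$, so $\psi=0$. Hence $\mathcal N(A,T)$ is at most the number of heavy cells, and

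$$\mathcal N(A,T)\le2\int_Aw,\qquad D(T)\le2\sup_{f\in\mathcal G}\int fw.\tag{3.10}$$

Together with the bumps of Section 3.2, this gives $\mathcal N(\mathbf M,T)\asymp T^{m/2}$.

Summing (3.9) also gives $\|\psi\|^2\le Ch^2\|\nabla\psi\|^2+Ch^{-d_*}\|\psi\|_{L_1}^2$. Optimizing in $h$ yields the Nash inequality

$$\|\psi\|^{2+4/d_*}\le C(\|\nabla\psi\|^2+\|\psi\|^2)\|\psi\|_{L_1}^{4/d_*}.$$

For a symmetric sub-Markov semigroup and $s<d_*/2$, this inequality implies that $(1+\Delta)^{-s/2}$ maps $L_2$ boundedly into $L_q$, where $1/q=1/2-s/d_*$ [Varopoulos, Saloff-Coste and Coulhon (1992), Chapter II]. The Poincaré inequality makes $\mathcal G$ bounded in $L_2$. It is therefore bounded in $L_q$.

Let $q'$ be the conjugate exponent. Since $d_*/q=d_*/2-s\ge m>1$, we have $(d_*-1)(q'-1)>1$, and

$$\|(x+h)^{1-d}\|_{L_{q'}}\le C\Big(\int_0^1(x+h)^{(1-d_*)(q'-1)}\,dx\Big)^{1/q'}\le Ch^{1-d_*/q}.$$

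By (3.10) and Hölder's inequality, $D(T)\le C(h^{-m}+h^{s-d_*/2})\le Ch^{s-d_*/2}$. Taking $h^{s+d_*/2}\asymp1/N$ gives $Q_N\le CN^{-4s/(2s+d_*)}$.

If $d\le2s+2m$, this matches (3.8). Otherwise apply (3.7) to the tip. The function $(h-x)^+$ allows $n=1$ with $T\asymp h^{-2}$, and $\beta\asymp h^{s-d/2}$. The choice $h^{s+d/2}\asymp1/N$ gives $Q_N\ge ch^{2s}$.

CONCLUSION. On the cusp, $Q_N\asymp N^{-4s/(2s+d_*)}$.

## 4. The minimax risk.

Constants again depend only on $s$.

### 4.1. *The lower bound.*

We use the hypercube method of Assouad (1983). Let $0<\rho<Q_N/2$, and take $T$ and $f$ as in (3.2). Put $u_j=2^j\rho$. The integral in (3.2) is at most $\sum_{j\ge0}u_j\mathcal N(\{f>u_j\},T)$. So there are finite integers $n_0\ge\dots\ge n_J\ge n_{J+1}=0$ with

$$n_j\le\mathcal N(\{f>u_j\},T),\qquad\sum_ju_jn_j\ge N\rho.$$

For $j=J,J-1,\dots,0$, take an $n_j$-dimensional subspace admissible for $(\{f>u_j\},T)$. In it choose $n_j-n_{j+1}$ orthonormal functions orthogonal to the $n_{j+1}$ already chosen, and assign to them the height $u_j$. We obtain orthonormal functions $\psi_l$ with heights $z_l\ge\rho$ such that

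$$\psi_l=0\text{ outside }\{f>z_l\},\qquad\|\nabla\psi_l\|^2\le T,\qquad\sum_lz_l=\sum_ju_j(n_j-n_{j+1})\ge N\rho/2.$$

Let $0<\varepsilon\le1/12$ and define $\theta_l>0$ by $\theta_l^2=\varepsilon\rho z_l/\sum_iz_i$, so that $\theta_l^2\le2\varepsilon z_l/N$. For a sign vector $\omega$, put

$$g_\omega=\sum_l\omega_l\theta_l\psi_l,\qquad h_\omega=\tfrac14(f+g_\omega^+),\qquad f_\omega=P_th_\omega,\qquad t=\frac1{16T}.$$

We have $\|g_\omega\|^2=\varepsilon\rho$. Since $\operatorname{vol}\{f>\rho\}\le1/\rho$, also $\|g_\omega\|_{L_1}\le1$, and so $\int h_\omega\le1/2$. By (3.4), $|f_\omega|_s\le a/4+C\sqrt\varepsilon\,a$. Fix $\varepsilon$, depending only on $s$, so that all $f_\omega$ lie in $\mathcal G$.

If $\omega$ and $\omega'$ differ only at $l$, then $|h_\omega-h_{\omega'}|\le\theta_l|\psi_l|/2$. The $\chi^2$ divergence between the corresponding laws on $\mathbf M\cup\{\partial\}$ is at most

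$$\theta_l^2\int\frac{\psi_l^2}f+\frac{\theta_l^2}2\|\psi_l\|_{L_1}^2\le\frac{3\theta_l^2}{2z_l}\le\frac{3\varepsilon}N.$$

This also bounds their Kullback–Leibler divergence. Passing to $f_\omega$ and $f_{\omega'}$ cannot increase it, because $P_t$ extends to a Markov kernel on $\mathbf M\cup\{\partial\}$.

Now observe two independent samples of size $N$, one from $f_\omega$ and one from $f_{-\omega}$. For neighbouring sign vectors, the divergence is at most $6\varepsilon$, so the total variation distance is at most $\sqrt{3\varepsilon}\le1/2$. For uniform $\omega$, any guess of $\omega_l$ is therefore wrong with probability at least $1/4$. Every estimator $\hat g$ thus has average risk

$$\mathbf E\|\hat g-g_\omega\|^2\ge\tfrac14\sum_l\theta_l^2=\varepsilon\rho/4.$$

Let $\hat f$ have maximal risk $R$ on $\mathcal G$. Take $\hat g$ to be four times the difference of its values on the two samples. Since $4(f_\omega-f_{-\omega})=P_tg_\omega$, we have $\mathbf E\|\hat g-P_tg_\omega\|^2\le64R$. By (3.4), the average of $\|g_\omega-P_tg_\omega\|^2$ is at most $t\sum_l\theta_l^2\|\nabla\psi_l\|^2\le\varepsilon\rho/16$. Hence $\varepsilon\rho/4\le128R+\varepsilon\rho/8$. Let $\rho$ increase to $Q_N/2$.

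CONCLUSION.

$$R_N(\mathcal G)\ge cQ_N.\tag{4.1}$$

### 4.2. *The gain from one observation.*

Let $\pi$ be a finitely supported prior on $\mathcal G$, with mean $f_0\in\mathcal G$. Put $g=f-f_0$, where $f$ has law $\pi$, and define

$$\Gamma(x,y)=\mathbf E_\pi g(x)g(y),\qquad V(\pi)=\mathbf E_\pi\|g\|^2,\qquad I(\pi)=\int\frac{\|\Gamma(\cdot,y)\|^2}{f_0(y)}\,dy.$$

These quantities are finite, since $|g|$ is bounded by a multiple of $f_0$. An observation at $y\in\mathbf M$ moves the posterior mean by $\Gamma(\cdot,y)/f_0(y)$. So one observation reduces the variance, on average, by at least $I(\pi)$. The next result says that this reduction can be small relative to $V(\pi)$ only if $V(\pi)$ is itself small.

**PROPOSITION 4.1.** *There is $C_1$, depending only on $s$, such that $\nu I(\pi)\le V(\pi)$ implies $V(\pi)\le C_1Q_\nu$.*

PROOF. Assume $V=V(\pi)>0$. Take $t$ as in (3.5) and write $\mathcal E=\mathcal E_t$. We shall move the covariance onto a set of volume at most $C/V$ and apply Lemma 3.2.

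*Step 1: diagonalization.* Let $\pi$ give mass $\pi_i$ to $f_i$. Apply an orthogonal matrix to the vector $(\sqrt{\pi_i}(f_i-f_0))_i$ to obtain $H=(h_l)_l$ with

$$\Gamma(x,y)=H(x)\cdot H(y),\qquad\nu\int\frac{h_lh_k}{f_0}=\iota_l\,1\{l=k\}.$$

Put $\sigma(x)=|H(x)|$. Then $\|H\|^2=V$ and $|H|_s^2\le\mathbf E_\pi|f|_s^2\le a^2$. By (3.5), $\mathbf E_\pi\mathcal E(g)=\mathcal E(H)\le2\delta^2V$. The hypothesis reads $\sum_l\iota_l\|h_l\|^2\le V$.

Obtain $G$ from $H$ by setting the components with $\iota_l>1/\delta$ equal to zero, and then multiplying by the indicator of $\{\sigma^2>\delta Vf_0\}$. Each operation removes at most $\delta V$ of the squared norm. Thus

$$\|H-G\|^2\le2\delta V,\qquad\nu\int\frac{(\xi\cdot G)^2}{f_0}\le\frac{|\xi|^2}\delta.\tag{4.2}$$

*Step 2: a random amplitude.* We use level sets of $g^2$, as in the proof of Cheeger's (1970) inequality. Let $(g_i,u_i)$ be a Poisson process whose intensity is the law of $g$ times $V^{-2}du$ on $(0,\infty)$. Put

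$$Z(x)=\#\{i:u_i<g_i(x)^2\},\qquad\alpha=V\sqrt Z.$$

Then $Z(x)$ is Poisson with mean $\lambda(x)=\sigma(x)^2/V^2$, so $\mathbf E\alpha(x)^2=\sigma(x)^2$. Moreover,

$$\mathbf E(\alpha(x)-\alpha(y))^2\le V^2\,\mathbf E|Z(x)-Z(y)|\le\mathbf E_\pi|g(x)^2-g(y)^2|.$$

Insert this in (3.3), factor the difference of squares and apply the Cauchy–Schwarz inequality. This gives

$$\mathbf E\,\mathcal E(\alpha)\le\{2V\,\mathbf E_\pi\mathcal E(g)\}^{1/2}\le2\delta V.$$

Let $\Psi^\circ=\alpha H/\sigma$. We claim that

$$\mathbf E|\Psi^\circ(x)-\Psi^\circ(y)|^2\le\mathbf E(\alpha(x)-\alpha(y))^2+|H(x)-H(y)|^2.$$

This is clear if $\sigma(x)\sigma(y)=0$. Otherwise write $\mathbf E\alpha(x)\alpha(y)=r_1\sigma(x)\sigma(y)$ and $H(x)\cdot H(y)=r_2\sigma(x)\sigma(y)$, where $r_1,r_2\le1$. The right side minus the left side is

$$(\sigma(x)-\sigma(y))^2+2\sigma(x)\sigma(y)(1-r_1)(1-r_2)\ge0.$$

Using (3.3) again, we obtain

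$$\mathbf E\|\Psi^\circ\|^2=V,\qquad\mathbf E\,\mathcal E(\Psi^\circ)\le4\delta V.\tag{4.3}$$

*Step 3: truncation.* Define

$$Z'(x)=\#\{i:\delta^2V^2\le u_i<g_i(x)^2\},\qquad\alpha'=V\sqrt{Z'},\qquad B=\{Z\le(1+\lambda)/\delta\},$$

and put $\chi=1_B\alpha'/\sigma$ and $\Psi=\chi G$. Then

$$\Psi^\circ-\Psi=1_{B^c}\,\alpha\frac H\sigma+1_B(\alpha-\alpha')\frac H\sigma+1_B\,\alpha'\frac{H-G}\sigma.$$

We bound the expected squared norms of the three terms. Since $\mathbf EZ^2=\lambda(1+\lambda)$, we have $\mathbf EZ1_{B^c}\le\delta\lambda$, so the first is at most $\delta V$. Since $\|g\|_{L_1}\le2$, the second is at most

$$V^2\int\mathbf E(Z-Z')=\mathbf E_\pi\int\min\{g^2,\delta^2V^2\}\le2\delta V.$$

The third is at most $2\delta V$, by (4.2). Hence $(\mathbf E\|\Psi^\circ-\Psi\|^2)^{1/2}\le4\sqrt{\delta V}$.

Put $X=\frac14\|\Psi\|^2-\mathcal E(\Psi)$. From (4.3), $\mathcal E\le\|\cdot\|^2$ and the triangle inequality,

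$$\mathbf EX\ge\{\tfrac14(1-4\sqrt\delta)^2-36\delta\}V\ge V/5.$$

*Step 4: choice of a realization.* Let $\Lambda=V^2\int Z'$. Then $X\le\Lambda/4$ and $\mathbf E\Lambda\le V$. For $u\ge\delta^2V^2$, we have $\operatorname{vol}\{g^2>u\}\le2/(\delta V)$. The variance formula for Poisson sums gives

$$\operatorname{Var}\Lambda=V^2\,\mathbf E_\pi\int_{\delta^2V^2}^\infty(\operatorname{vol}\{g^2>u\})^2\,du\le2V^2/\delta.$$

So $\mathbf E\Lambda^2\le3V^2/\delta$ and $\mathbf E\{X-\delta\Lambda^2/(30V)\}\ge V/10$. Fix a realization with $X\ge V/10+\delta\Lambda^2/(30V)$. For it, $X\ge V/10$ and $\Lambda\le8V/\delta$. The set $S=\{Z'\ge1\}$ then has volume at most $8/(\delta V)$.

Put $b=f_0+V1_S$. Then $\Psi$ vanishes on $\{b<V\}$, and $\int b\le1+8/\delta$. Since $a^2t^s=\delta^{2s+2}V$, (3.4) gives

$$|P_tb|_s\le a+Ct^{-s/2}V(\operatorname{vol}S)^{1/2}\le Ca.$$

Where $\Psi\ne0$, we have $\chi^2\le(1+V^2/\sigma^2)/\delta$, $\sigma^2>\delta Vf_0$ and $b=f_0+V$. Hence $\chi^2f_0\le b/\delta^2$ there. By (4.2),

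$$\nu\int\frac{(\xi\cdot\Psi)^2}b\le\delta^{-3}|\xi|^2.$$

Lemma 3.2, with $\beta=V$ and $K$ depending only on $s$, yields $Q_\nu\ge cV$. □

### 4.3. *The upper bound.*

Assume $Q_N<\infty$. We follow the posterior covariance as the observations arrive, in the spirit of stochastic localization [Eldan (2013)].

Fix a finitely supported prior, and let $B_n$ be its expected posterior variance after $n$ observations. This is the Bayes risk of the posterior mean. Proposition 4.1 implies that

$$I(\pi)\ge\{V(\pi)-C_1Q_\nu\}/\nu$$

for every finitely supported $\pi$. Apply this to the posterior after $n$ observations, where $0\le n<N$, with $\nu=(n+2)/2\le N$. Since $\nu Q_\nu\le NQ_N$, taking expectations gives

$$B_{n+1}\le\frac n{n+2}B_n+\frac{4C_1NQ_N}{(n+2)^2}.$$

Consequently $(n+1)(n+2)B_{n+1}\le n(n+1)B_n+4C_1NQ_N$. Summing over $n$ gives $B_N\le4C_1Q_N$. The prior was arbitrary, so Lemma A.1 of the Appendix applies.

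CONCLUSION.

$$R_N(\mathcal G)\le8C_1Q_N.\tag{4.4}$$

### 4.4. *Proof of Theorem 2.1.*

Inequalities (4.1) and (4.4) give (2.1). They also give the upper bound in (2.2), since $\mathcal F\subset\mathcal G$.

For the remaining bound, let $\mathcal G'$ and $Q_N'$ correspond to the radius $a/2$. Take $f$ from (3.2) and apply (3.1) to $f/2$ with $u_0=\rho/2$. This gives $Q'_N\ge\rho/4$, and hence $Q_N'\ge Q_N/8$.

Let $q$ be a probability density with $|q|_s\le a/2$. Given a sample from $f\in\mathcal G'$, replace each lost observation by an independent draw from $q$. The result is a sample from $f+(1-\int f)q\in\mathcal F$. Estimate this density and subtract $q$ times the proportion of lost observations. Averaging over the extra draws does not increase the risk, so

$$R_N(\mathcal G')\le2R_N(\mathcal F)+\frac{\|q\|^2}{2N}.$$

If the volume is finite, take $q=1/\operatorname{vol}\mathbf M$. If it is infinite, take $q=P_\tau q_0$ for a probability density $q_0\in L_2$. By stochastic completeness, $q$ is a probability density. As $\tau\to\infty$, both $|q|_s$ and $\|q\|$ tend to zero, the latter because $\Delta$ has trivial kernel. In either case, (4.1) for $\mathcal G'$ gives (2.2). □

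### 4.5. *Proof of Theorems 2.2 and 2.3.*

On a fixed manifold, $1/N=o(Q_N)$ by (3.8). Thus (2.2) gives $R_N(\mathcal F)\asymp Q_N$ for large $N$. Sections 3.2 and 3.3 now prove the two theorems. □

## 5. Comparison to kernel estimators.

A *kernel estimator* has the form $N^{-1}\sum_ik(\cdot,Y_i)$, with $k(\cdot,\partial)=0$. Hendriks' estimator is the case in which $k$ is the spectral function. The estimator of Section 4.3 need not be of this form. For finite volume, however, a suitable kernel suffices.

**THEOREM 5.1.** *There are $c_2,C>0$, depending only on $s$, with the following property. If $\operatorname{vol}\mathbf M<\infty$ and $Q_N<c_2/\operatorname{vol}\mathbf M$, then some kernel estimator has risk at most $CQ_N$ throughout $\mathcal G$.*

By Section 3.2, the hypothesis holds for all large $N$ on every manifold of finite volume on which uniformly consistent estimation is possible.

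PROOF. Let $\pi$ be a finitely supported prior with mean $f_0$. Apply an orthogonal matrix to $(\sqrt{\pi_i}f_i)_i$ to obtain functions $h_l$ with $N\int h_lh_j/f_0=\iota_l1\{l=j\}$. Put

$$k(x,y)=\sum_l\frac{N\,h_l(x)h_l(y)}{(1+\iota_l)f_0(y)}.$$

The norms $\|k(\cdot,y)\|$ are bounded, and the integral operator with kernel $k$ sends $h_l$ to $\iota_lh_l/(1+\iota_l)$. The average squared bias is therefore $\sum_l\|h_l\|^2/(1+\iota_l)^2$. The average variance is at most

$$\frac1N\int\|k(\cdot,y)\|^2f_0(y)\,dy=\sum_l\frac{\iota_l\|h_l\|^2}{(1+\iota_l)^2}.$$

So the average risk is at most $V=\|\Psi\|^2$, where $\psi_l=h_l/\sqrt{1+\iota_l}$.

We have $|\Psi|_s\le a$ and $N\int(\xi\cdot\Psi)^2/f_0\le|\xi|^2$. If $V>0$, apply Lemma 3.2 with $t$ from (3.5), $\beta=1/\operatorname{vol}\mathbf M$, $b=f_0+\beta$ and $K=2$. It gives $Q_N\ge c_2\min\{\beta,V\}$, which defines $c_2$. The hypothesis then forces $V\le Q_N/c_2$. Lemma A.1 completes the proof. □

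## APPENDIX

**From Bayes risks to the minimax risk.** The class $\mathcal G$ need not be compact, so we record the version of the classical minimax argument that we have used. An estimator is called bounded if its values form a bounded subset of $L_2$. Posterior means for finitely supported priors are bounded; on samples of zero marginal density we set them equal to the prior mean.

**LEMMA A.1.** *Let $0<B<\infty$. Suppose that for each finitely supported prior on $\mathcal G$, some bounded estimator has average risk at most $B$. Then some estimator has risk at most $2B$ throughout $\mathcal G$. The same statement holds for kernel estimators.*

PROOF. Let $F\subset\mathcal G$ be finite. The vectors in $\mathbb R^F$ that dominate the risk vector of some bounded estimator form a convex set. If this set missed $(-\infty,2B)^F$, a separating hyperplane would give a prior under which every bounded estimator has average risk at least $2B$. So some estimator has risk at most $2B$ on $F$.

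Choose $f_*\in\mathcal G$ with $f_*>0$ almost everywhere and $\int f_*<1$. A small multiple of $P_1h$, with $0<h\in L_1\cap L_2$, will do. All the sample laws are absolutely continuous with respect to the one given by $f_*$. Let $\mathcal H$ be the Hilbert space of estimators with $\mathbf E_{f_*}\|\hat f\|^2<\infty$.

For each $f\in\mathcal G$, the estimators in $\mathcal H$ with risk at most $2B$ at $f$ form a convex set. It is closed by Fatou's lemma, and hence weakly closed. For $f=f_*$ it is a ball, and hence weakly compact. These sets have the finite intersection property, so they have a common element.

Finally, the squared $\mathcal H$ norm of a kernel estimator lies between $N^{-1}\mathbf E_{f_*}\|k(\cdot,Y_1)\|^2$ and $\mathbf E_{f_*}\|k(\cdot,Y_1)\|^2$. Kernel estimators therefore form a closed subspace of $\mathcal H$, and the argument applies within it. □
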